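# A SHORT CONVERGENCE PROOF FOR THE RELAXATION METHOD WITH INEXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Von Heusinger and Kanzow proved that the accumulation points of their relaxation method are normalized Nash equilibria. Their result concerns games with a closed convex common strategy set and continuous, player-convex costs. It requires either continuously differentiable costs satisfying a strict monotonicity-type inequality, or a regularized Nikaido-Isoda function that is convex in its first argument. We obtain both cases from one elementary comparison of function values. The proof is self-contained and never differentiates the merit function, so it needs neither Danskin's theorem, nor optimality conditions for the subproblem, nor subdifferential calculus. An example shows that the monotonicity-type inequality cannot be imposed at the iterates alone.

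**Key Words:** Generalized Nash equilibrium problem; Normalized Nash equilibrium; Relaxation method; Regularized Nikaido-Isoda function; Inexact line search.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP) with shared constraints, player $\nu\in\{1,\dots,N\}$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$. Given the blocks $x^{-\nu}$ of the rivals, the player minimizes a cost $\theta_\nu(x^\nu,x^{-\nu})$ subject to $(x^\nu,x^{-\nu})\in X$. The following conditions are in force everywhere below.

**Assumption 1.1** *(a) $X$ is a nonempty closed convex subset of $\mathbb R^n$.*

*(b) Each $\theta_\nu:\mathbb R^n\to\mathbb R$ is continuous, and convex in the block $x^\nu$.*

Fix $\alpha>0$ and consider the *regularized Nikaido-Isoda function*

$$\Psi_\alpha(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big]-\frac\alpha2\|x-y\|^2 .$$

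It is continuous, vanishes for $y=x$, and is strongly concave in $y$ with modulus $\alpha$. We may therefore define

$$y_\alpha(x):=\arg\max_{y\in X}\Psi_\alpha(x,y),\qquad V_\alpha(x):=\Psi_\alpha\big(x,y_\alpha(x)\big).$$

As in [9], a *normalized Nash equilibrium* is a point $x^*\in X$ with $V_\alpha(x^*)=0$. Such points solve the GNEP, see [8].

The relaxation method moves from $x$ part of the way towards $y_\alpha(x)$. It goes back to Uryasev and Rubinstein [15] and Krawczyk and Uryasev [11], who take $\alpha=0$ and a compact set $X$. Von Heusinger and Kanzow [9] use $\alpha>0$ and a backtracking line search on $V_\alpha$. They show that all accumulation points are normalized Nash equilibria, under a monotonicity-type inequality for smooth costs [9, Theorem 4.4] or under a convexity assumption for nonsmooth costs [9, Theorem 5.4].

The two cases have separate proofs in [9]. The smooth one imports from [8] the continuous differentiability of $V_\alpha$ and a gradient formula of Danskin type [6], and combines them with the optimality condition for $y_\alpha(x)$. The nonsmooth one uses the mean value theorem for convex functions and the local boundedness and closedness of $\partial V_\alpha$.

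The related line search analyses known to us also pass through a derivative of the merit function. This is a gradient in the work of Fukushima [7] and Mastroeni [13] and in the recent paper [1], and a directional or generalized derivative in [3, 5]; see also the survey [2]. Latafat, Tatarenko, and Bemporad [12] treat monotone games by Fejér-type arguments, but they replace the relaxation step by a different one.

Our proof starts from the following observation. If $z$ is the maximizer at the trial point $x+t(y_\alpha(x)-x)$, then $(1-t)z+tx$ is feasible for the maximization at $x$. Comparing the two values of $\Psi_\alpha$ bounds the change in $V_\alpha$. Under either assumption, a single limit then shows that all short steps are accepted near any non-equilibrium. This yields both the finiteness of the line search and the convergence theorem.

Several ingredients are classical. Testing one maximization problem with a perturbed solution of another is a usual device of sensitivity analysis [4, 6]. The continuity proof in Section 2 is the standard sphere argument for convex problems, as in [10]. Deducing convergence from a locally uniform decrease follows Polak [14]. In the nonsmooth case, the convexity estimate is the first step of [9, Lemma 5.2], and pairing it with concavity is in the spirit of [15]. Our contribution is to use the comparison point above in place of all differential properties of $V_\alpha$.

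Section 2 proves the two facts about $y_\alpha$ that we need, Section 3 states the assumptions, and Section 4 contains the algorithm and the convergence proof. Section 5 weakens the convexity assumption. It also shows that one variant of the smooth hypothesis mentioned in [9], namely imposing the inequality at the iterates only, is not sufficient. We close with some remarks in Section 6.

The norm is Euclidean, and $\nabla\theta_\nu$ is the gradient with respect to all $n$ variables. Statement numbers from [9] refer to the preprint version.

## 2 Properties of the Regularized Best Response

**Proposition 2.1** *(a) For $x\in X$ we have $V_\alpha(x)\ge0$, with equality if and only if $y_\alpha(x)=x$.*

*(b) The mapping $y_\alpha$ is continuous on $X$.*

**Proof.** (a) The point $y=x$ is feasible and has the value $\Psi_\alpha(x,x)=0$, and the maximizer is unique.

(b) Let $\bar x\in X$, $\bar y:=y_\alpha(\bar x)$, and $\varepsilon>0$. The set $S:=\{w\in X\mid\|w-\bar y\|=\varepsilon\}$ is compact (possibly empty). The inequality

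$$\Psi_\alpha(x,w)<\Psi_\alpha(x,\bar y)\quad\forall w\in S \tag{1}$$

holds for $x=\bar x$, and hence, by continuity and compactness, for all $x$ near $\bar x$. Suppose that $\|y_\alpha(x)-\bar y\|\ge\varepsilon$ for such an $x$. Then the segment from $\bar y$ to $y_\alpha(x)$ contains a point $w\in S$. The concave function $\Psi_\alpha(x,\cdot)$ is at least $\Psi_\alpha(x,\bar y)$ at both ends of the segment, and therefore at $w$. This contradicts (1). □

## 3 Main Assumptions and Discussion

Either of the next two assumptions will suffice. The first is [9, Assumption 3.1].

**Assumption 3.1** *All $\theta_\nu$ are continuously differentiable, and every $x\in X$ with $y_\alpha(x)\ne x$ satisfies*

$$\sum_{\nu=1}^N\big[\nabla\theta_\nu(x)-\nabla\theta_\nu(y_\alpha^\nu(x),x^{-\nu})\big]^T\big(y_\alpha(x)-x\big)<0. \tag{2}$$

The second follows from [9, Assumption 5.1], which involves an open neighbourhood of $X$.

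**Assumption 3.2** *For each $y\in X$, the function $\Psi_\alpha(\cdot,y)$ is convex on $X$.*

Inequality (2) says that $\Psi_\alpha$ has negative slope when both of its arguments are translated by $d:=y-x$, where $y:=y_\alpha(x)$. Indeed, a common translation does not affect the regularization term, so

$$\Psi_\alpha(x+sd,y+sd)=\sum_{\nu=1}^N\big[\theta_\nu(x+sd)-\theta_\nu\big((y^\nu,x^{-\nu})+sd\big)\big]-\frac\alpha2\|d\|^2 .$$

Differentiating at $s=0$, we see that (2) is the same as

$$\nabla\Psi_\alpha(x,y)^T\begin{pmatrix}d\\ d\end{pmatrix}<0. \tag{3}$$

Conditions of this form are familiar for gap functions of equilibrium problems [2, 13].

## 4 Algorithm and Convergence

The method below is [9, Algorithm 4.1] for $p=1$, and the variant from [9, Remark 4.5] for $p=2$.

**Algorithm 4.1** *(Relaxation method of von Heusinger and Kanzow)*

*(S.0) Take $x^0\in X$, $\beta,\sigma\in(0,1)$, $p\in\{1,2\}$, and $k:=0$.*

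*(S.1) If $V_\alpha(x^k)=0$, stop.*

*(S.2) Put $d^k:=y_\alpha(x^k)-x^k$.*

*(S.3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which the following test holds with $x=x^k$ and $d=d^k$:*

$$V_\alpha(x+td)\le V_\alpha(x)-\sigma t^2\|d\|^p. \tag{4}$$

*(S.4) Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).*

A positive tolerance in (S.1) would merely truncate the sequence. The whole analysis rests on the next lemma.

**Lemma 4.2** *Let Assumption 3.1 or Assumption 3.2 hold, and let $\bar x\in X$ satisfy $y_\alpha(\bar x)\neq\bar x$. Then there is $\tau\in(0,1]$ such that (4), with $d:=y_\alpha(x)-x$, holds for all $t\in(0,\tau]$ and all $x\in X$ with $\|x-\bar x\|\le\tau$.*

**Proof.** For $x\in X$ and $t\in(0,1]$, write

$$y:=y_\alpha(x),\qquad d:=y-x,\qquad z:=y_\alpha(x+td),\qquad e:=z-x .$$

The points $x+td=(1-t)x+ty$ and $z-te=(1-t)z+tx$ lie in $X$. In particular, $V_\alpha(x)\ge\Psi_\alpha(x,z-te)$, and so

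$$\frac{V_\alpha(x+td)-V_\alpha(x)}{t}\ \le\ \frac{\Psi_\alpha(x+td,z)-\Psi_\alpha(x,z-te)}{t}\ =:\ Q_\alpha . \tag{5}$$

Now let $(x,t)\to(\bar x,0)$. By Proposition 2.1 (b), both $y$ and $z$ tend to $\bar y:=y_\alpha(\bar x)$. Hence both $d$ and $e$ tend to $\bar d:=\bar y-\bar x\ne0$. Since $\sigma t\|d\|^p\to0$, the lemma follows from (5) once we know that $\limsup Q_\alpha<0$.

*Case 1: Assumption 3.1 holds.* The two points at which $\Psi_\alpha$ is evaluated in (5) differ by $t(d,e)$, and both tend to $(\bar x,\bar y)$. By the mean value theorem, there is a point $\xi$ between them with

$$Q_\alpha=\nabla\Psi_\alpha(\xi)^T\begin{pmatrix}d\\ e\end{pmatrix}\ \longrightarrow\ \nabla\Psi_\alpha(\bar x,\bar y)^T\begin{pmatrix}\bar d\\ \bar d\end{pmatrix}.$$

The limit is negative by (3) at $\bar x$.

*Case 2: Assumption 3.2 holds.* Convexity in the first argument, strong concavity in the second, and $\Psi_\alpha(x,x)=0$ give

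$$\begin{aligned}
\Psi_\alpha(x+td,z)&\le(1-t)\Psi_\alpha(x,z)+t\,\Psi_\alpha(y,z),\\
\Psi_\alpha(x,z-te)&\ge(1-t)\Psi_\alpha(x,z)+\tfrac\alpha2\,t(1-t)\|e\|^2 .
\end{aligned}$$

Subtracting, and using $\Psi_\alpha(\bar y,\bar y)=0$, we obtain

$$Q_\alpha\le\Psi_\alpha(y,z)-\tfrac\alpha2(1-t)\|e\|^2\ \longrightarrow\ -\tfrac\alpha2\|\bar d\|^2<0 .\qquad\square$$

We can now prove Theorems 4.4 and 5.4 of [9] together.

**Theorem 4.3** *Let Assumption 1.1 hold, together with Assumption 3.1 or Assumption 3.2. Then Algorithm 4.1 is well-defined and its iterates lie in $X$. Either it stops at a normalized Nash equilibrium, or it generates an infinite sequence all of whose accumulation points are normalized Nash equilibria.*

**Proof.** If $x^k\in X$ and $V_\alpha(x^k)\ne0$, then Lemma 4.2 with $\bar x=x^k$ shows that $t_k$ exists, and $x^{k+1}\in X$ by convexity.

Suppose that the sequence is infinite. Summing (4) and using $V_\alpha\ge0$ on $X$ gives

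$$\sigma\sum_{k=0}^\infty t_k^2\|d^k\|^p\le V_\alpha(x^0). \tag{6}$$

Let a subsequence $\{x^k\}_K$ converge to $x^*$, so that $x^*\in X$, and assume that $d^*:=y_\alpha(x^*)-x^*\neq0$. Take $\tau$ from Lemma 4.2 with $\bar x=x^*$. The interval $(\beta\tau,\tau]$ contains a power of $\beta$, and this power passes the test (4) for all large $k\in K$. Hence $t_k>\beta\tau$ for these $k$. Since $\{d^k\}_K\to d^*\neq0$, the series in (6) diverges, a contradiction. Thus $y_\alpha(x^*)=x^*$, which means that $V_\alpha(x^*)=0$. □

**Remark 4.4** Case 1 uses (2) only at $\bar x$. For continuously differentiable costs, it is therefore enough to have (2) at those iterates and accumulation points that are not equilibria.

## 5 Scope of the Assumptions

The limiting behaviour of the quotient in (5) is insensitive to the regularization term. As a result, the parameter in the convexity assumption need not be the one used by the algorithm.

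**Proposition 5.1** *Let Assumption 1.1 hold, and suppose that there is $\gamma>0$ such that $\Psi_\gamma(\cdot,y)$ is convex on $X$ for each $y\in X$. Then the conclusions of Theorem 4.3 hold for every $\alpha>0$.*

**Proof.** Only the inequality $\limsup Q_\alpha<0$ in the proof of Lemma 4.2 needs a new argument. Keep $y,z,d,e$ as they are there, and let $Q_\gamma$ be the quotient on the right of (5) formed with $\Psi_\gamma$. Case 2 uses only the feasibility and the limits of $x,y,z$, so it gives $\limsup Q_\gamma\le-\frac\gamma2\|\bar d\|^2$. Moreover,

$$Q_\alpha-Q_\gamma=\frac{\gamma-\alpha}{2t}\big(\|e-td\|^2-\|e-te\|^2\big)=\frac{\gamma-\alpha}{2}(e-d)^T(2e-td-te)\longrightarrow0 .\qquad\square$$

For instance, let $X=\mathbb R^2$ and $\theta_\nu(x)=\frac12x_\nu^2+|x_\nu|$ for $\nu=1,2$. Proposition 5.1 applies with $\gamma=1$, whereas neither assumption of Section 3 holds if $\alpha>1$.

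At the start of [9, Section 4], it is suggested that (2) may be assumed at the iterates alone instead of on $X$. The proof given there, like ours, also uses (2) at the accumulation point. The following example shows that this cannot be avoided.

**Example 5.2** Let two players control one variable each, with

$$\theta_1(x)=x_1,\qquad\theta_2(x)=x_1x_2,\qquad X=[-3,3]^2 .$$

This game has the equilibrium $(-3,3)^T$. Take $\alpha=1$, $\sigma=\frac34$, $x^0=(1,0)^T$, and any admissible $\beta$ and $p$.

For $x$ in the rectangle $R:=[-1,1]\times[-2,0]$, the unconstrained maximizer of $\Psi_1(x,\cdot)$ belongs to $X$. On $R$ we therefore have

$$d=y_1(x)-x=-(1,x_1)^T,\qquad V_1(x)=\tfrac12(1+x_1^2),$$

and the left-hand side of (2) equals $-x_1$.

Let $x$ lie in the triangle $T:=\{x\mid 0<x_1\le1,\ x_1-1\le x_2\le0\}$. Then (2) holds at $x$, all trial points belong to $R$, and (4) becomes

$$t\big(\tfrac12+\tfrac34\|d\|^p\big)\le x_1 .$$

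Small steps pass this test. Since $\|d\|\ge1$, every accepted step satisfies $t\le\frac45x_1$, so the next iterate $(x_1-t,\,x_2-tx_1)^T$ is again in $T$.

Thus the algorithm generates an infinite sequence in $T$, and (2) holds at every iterate. Both coordinates decrease, so the sequence converges to a point $x^*\in R$. But $V_1(x^*)\ge\frac12$, so $x^*$ is not a normalized Nash equilibrium. ◊

## 6 Final Remarks

The proof of Theorem 4.3 consists of the continuity of $y_\alpha$, the comparison (5), and the sum (6). In the smooth case, the term $\Psi_\alpha(x,z-te)$ replaces both the gradient formula for $V_\alpha$ and the optimality condition for $y_\alpha(x)$. In the nonsmooth case, the estimate is uniform in $x$ from the outset, so no passage to the limit in $\partial V_\alpha$ is required. Not even the continuity of $V_\alpha$ is invoked. Like the original theorem, ours does not assert that accumulation points exist, and it gives no rate of convergence.

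## References

[1] M. Alshahrani: *A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems.* arXiv:2606.22869, 2026.

[2] G. Bigi, M. Castellani, M. Pappalardo, and M. Passacantando: *Existence and solution methods for equilibria.* European Journal of Operational Research 227, 2013, pp. 1–11.

[3] G. Bigi, M. Pappalardo, and M. Passacantando: *Optimization tools for solving equilibrium problems with nonsmooth data.* Journal of Optimization Theory and Applications 171, 2016, pp. 887–905.

[4] J.F. Bonnans and A. Shapiro: *Perturbation Analysis of Optimization Problems.* Springer, New York, 2000.

[5] M. Castellani and M. Pappalardo: *Gap functions for nonsmooth equilibrium problems.* Taiwanese Journal of Mathematics 13, 2009, pp. 1837–1846.

[6] J.M. Danskin: *The theory of max-min, with applications.* SIAM Journal on Applied Mathematics 14, 1966, pp. 641–664.

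[7] M. Fukushima: *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems.* Mathematical Programming 53, 1992, pp. 99–110.

[8] A. von Heusinger and C. Kanzow: *Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions.* Computational Optimization and Applications 43, 2009, pp. 353–377.

[9] A. von Heusinger and C. Kanzow: *Relaxation methods for generalized Nash equilibrium problems with inexact line search.* Preprint 282, Institute of Mathematics, University of Würzburg, February 2008. Journal version: Journal of Optimization Theory and Applications 143, 2009, pp. 159–183.

[10] N.L. Hjort and D. Pollard: *Asymptotics for minimisers of convex processes.* Technical report, 1993; arXiv:1107.3806.

[11] J.B. Krawczyk and S. Uryasev: *Relaxation algorithms to find Nash equilibria with economic applications.* Environmental Modeling and Assessment 5, 2000, pp. 63–73.

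[12] P. Latafat, T. Tatarenko, and A. Bemporad: *Correcting best responses: Decision-dependent proximal point methods for monotone games.* arXiv:2612.21003, 2026.

[13] G. Mastroeni: *Gap functions for equilibrium problems.* Journal of Global Optimization 27, 2003, pp. 411–426.

[14] E. Polak: *Computational Methods in Optimization: A Unified Approach.* Academic Press, New York, 1971.

[15] S. Uryasev and R.Y. Rubinstein: *On relaxation algorithms in computation of noncooperative equilibria.* IEEE Transactions on Automatic Control 39, 1994, pp. 1263–1267.
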